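\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corl}[theorem]{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathop{\mathbb{E}}\nolimits}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mc}{\mathrm{mc}}
\newcommand{\fcc}{\mathrm{fcc}}
\renewcommand{\qedsymbol}{$\blacksquare$}

\begin{document}

\begin{center}
\textbf{\Large Maximum cut in strongly regular graphs and association schemes: hardness and optimality of the spectral bound}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We prove that \textsc{maxcut} is NP-hard for strongly regular graphs, and that their surplus, the amount by which a maximum cut exceeds half of the edges, is NP-hard to approximate within a factor of $0.85$. For graphs in association schemes we find the exact approximation threshold: the smallest eigenvalue determines the surplus within a factor of $2/\pi$, and any better constant is NP-hard to achieve, even for schemes with five classes. We also show that the product of the maximum cut and the fractional cut-cover number of a strongly regular graph can exceed the number of edges, and we determine the largest gap of this kind, relative to the surplus, in association schemes. The reductions are deterministic and rest on an explicit construction of pseudorandom Steiner systems that encode systems of linear equations.
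\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a simple $d$-regular graph $G=(V,E)$ with $n$ vertices and $d\ge1$, whose adjacency matrix $A$ has smallest eigenvalue $-\tau$. The maximum cut $\mc(G)$ is the largest number of edges between two complementary sets of vertices, and \textsc{maxcut} is the problem of computing it. The fractional cut-cover number $\fcc(G)$, introduced by \v{S}\'amal \cite{Samal}, is the least total weight of a nonnegative weighting of the cuts that covers each edge with weight at least one. These parameters satisfy
\begin{equation}\label{eq:product}
|E|\le \mc(G)\,\fcc(G),
\end{equation}
as well as the spectral bounds
\begin{equation}\label{eq:spectral}
\mc(G)\le \frac{|E|}{2}+\frac{n\tau}{4}\qquad\text{and}\qquad \frac{1}{\fcc(G)}\le \frac12+\frac{\tau}{2d}.
\end{equation}

When $A$ belongs to an association scheme, the standard semidefinite relaxations give exactly \eqref{eq:spectral}. Goemans and Rendl \cite{GR} proved this for the Goemans--Williamson relaxation of \textsc{maxcut} \cite{GW}, and Assump\c{c}\~ao and Coutinho \cite{AC} proved it for its gauge dual. The latter also showed that the semidefinite analogue of \eqref{eq:product} is an equality for these graphs, and proposed to study the equality cases of \eqref{eq:product} itself. Regularity thus makes the relaxations easy to evaluate. Our subject is whether it does anything similar for the combinatorial parameters.

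The Goemans--Williamson factor $\alpha_{\mathrm{GW}}\approx0.878$ says less than the trivial bound $\mc(G)\ge|E|/2$ whenever $\tau/d<0.138$. We therefore work with the \emph{surplus} $\mc(G)-|E|/2$, and measure the quality of \eqref{eq:spectral} by
\[
\sigma(G):=\frac{\mc(G)-|E|/2}{n\tau/4}\qquad\text{and}\qquad \varphi(G):=\frac{1/\fcc(G)-1/2}{\tau/(2d)}.
\]
Equality holds in \eqref{eq:product} exactly when $\varphi(G)=\sigma(G)$. For graphs in association schemes, hyperplane rounding gives
\begin{equation}\label{eq:chain}
2/\pi\le\varphi(G)\le\sigma(G)\le1.
\end{equation}
Glock, Janzer and Sudakov \cite{GJS} used such rounding to find the order of magnitude of the surplus of strongly regular graphs. The bound $\sigma\ge2/\pi$ is a case of two inequalities of Balla, Janzer and Sudakov \cite{BJS}, stated in terms of the vector chromatic number and of the Lov\'asz theta function. Juliano \cite{Juliano} showed with geometric graphs that the constant in the first is sharp for general graphs, and left the second open. The examples of Karloff \cite{Karloff} and of Alon and Sudakov \cite{AS}, in the Johnson and Hamming schemes, show that rounding can perform badly, but they have $\sigma=1$.

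For general graphs, improving on $\alpha_{\mathrm{GW}}$ is hard under the Unique Games Conjecture \cite{KKMO}, and an unconditional proof has been announced \cite{OpenAI}. Deciding whether the relaxation is exact is NP-complete \cite{Bhardwaj}. Closest to our work is the theorem of Bri\"et, Regev and Saket \cite{BRS} that $2/\pi$ is the approximation threshold for maximizing an arbitrary positive semidefinite form over sign vectors. Among symmetric graphs, the clique number is NP-hard for circulant and cubelike graphs \cite{CGV,GodsilRooney}. None of these reductions is designed to produce a class of an association scheme, which must satisfy exact counting identities at every pair of vertices, and we know of no earlier hardness result for \textsc{maxcut} on such graphs.

Our contributions are as follows.
\begin{itemize}
\item In Section \ref{sec:construction}, we encode a system of linear equations over $\F_2$ in a Steiner system of polynomial size. If the equations are almost satisfiable, some weighting of the points has block sums of almost constant absolute value. If they are far from satisfiable, then for every weighting the characteristic function of the block sums is essentially bounded below by that of a Gaussian.
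\item In Section \ref{sec:hardness}, we prove our main result, Theorem \ref{thm:main}. For every $\eps>0$, it is NP-hard to distinguish $\sigma\ge1-\eps$ from $\sigma\le0.848$ for strongly regular graphs, and from $\sigma\le2/\pi+\eps$ for graphs in five-class association schemes. By \eqref{eq:chain}, the second statement is optimal.
\item In Section \ref{sec:fcc}, we construct strongly regular graphs for which \eqref{eq:product} is strict, and graphs in association schemes with $\varphi\to2/\pi$ and $\sigma\to1$. This is the widest separation that \eqref{eq:chain} allows. As a by-product, the theta bound of \cite{BJS} is also sharp.
\end{itemize}

\section{Association schemes and Steiner systems}\label{sec:schemes}

An \emph{association scheme} with $m$ classes is a set of nonzero symmetric $01$-matrices $A_0=I,A_1,\dots,A_m$ that sum to the all-ones matrix $J$ and whose span is closed under multiplication. A graph \emph{belongs} to the scheme if its adjacency matrix is one of $A_1,\dots,A_m$. The case $m=2$ gives the strongly regular graphs. We refer to \cite{BCN} for background.

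Inner products and norms of functions on a finite set are taken with respect to the uniform probability measure, and $\bar f$ denotes the mean of $f$. For $z\in\mathbb{R}^V$, put $R(z):=-\langle z,Az\rangle/\tau$. Since $A$ has zero diagonal, $R$ is affine in each coordinate, so
\begin{equation}\label{eq:sigma}
\sigma(G)=\max_{z\in\{\pm1\}^V}R(z)=\max_{z\in[-1,1]^V}R(z).
\end{equation}
Normalizing a fractional cut cover shows that $\varphi(G)$ is the largest number for which some random $z\in\{\pm1\}^V$ satisfies
\begin{equation}\label{eq:phi}
\E z_uz_w\le-\varphi(G)\,\tau/d\qquad\text{for all }uw\in E.
\end{equation}
Such a $z$ has $\E R(z)\ge\varphi(G)$, whence $\varphi\le\sigma\le 1$. If $G$ belongs to a scheme, a primitive idempotent for the eigenvalue $-\tau$ is proportional to the Gram matrix of unit vectors with inner product $-\tau/d$ on every edge. A random hyperplane then gives $\E z_uz_w=-\frac2\pi\arcsin(\tau/d)$, which proves \eqref{eq:chain}.

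Let $k\ge4$ be a power of two, and write $\psi(\alpha)=(-1)^{\operatorname{Tr}\alpha}$ for $\alpha$ in a finite field of characteristic two. The \emph{signed characters} of $\F_k$ are the $2k$ functions of the form
\[
\chi_{a,b}(j)=\psi(aj+b),\qquad a,b\in\F_k,
\]
that is, the additive characters and their negatives. The values of a uniformly random signed character are pairwise independent uniform signs.

A \emph{Steiner system} $S(2,k,v)$ is a set $P$ of $v$ points with a family of $k$-subsets, called blocks, such that any two points lie in exactly one block. Each point lies in $r=(v-1)/(k-1)$ blocks, and there are $vr/k$ blocks. We assume that $v\ge k^4$ and that each block comes with an enumeration $B=(p_j)_{j\in\F_k}$. We attach two graphs to the system.
\begin{itemize}
\item The vertices of $G_1$ are the blocks, and two blocks are adjacent when they are disjoint.
\item The vertices of $G_2$ are the pairs $(B,\chi)$ of a block and a signed character. We identify $(B,\chi)$ with the vector $\sum_j\chi(j)e_{p_j}\in\mathbb{R}^P$, and join two vertices when their dot product is $-1$.
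\end{itemize}
The graph $G_1$ is classical. The graph $G_2$ follows the way Goethals and Seidel \cite{GS} combine designs with Hadamard matrices, with the roles of points and blocks exchanged. To treat both graphs at once, we view a vertex of $G_1$ as a pair $(B,\chi)$ with $\chi\equiv1$. For $x\in\mathbb{R}^P$, define the \emph{block sums}
\[
S_x(B,\chi):=k^{-1/2}\sum_{j\in\F_k}\chi(j)x(p_j).
\]
Let $\mathcal X=\{x\in\mathbb{R}^P:\bar x=0\}$ in the case of $G_1$, and $\mathcal X=\mathbb{R}^P$ in the case of $G_2$.

\begin{lemma}\label{lem:graphs}
The graph $G_1$ is strongly regular, and $G_2$ belongs to an association scheme with five classes. All intersection numbers depend only on $k$ and $v$. For each of the two graphs:
\begin{enumerate}[(a)]
\item $d\ge k\tau$, and every eigenvalue on $\one^\perp$ other than $-\tau$ lies in $[-\tau/k,\tau]$;
\item the map $x\mapsto S_x$ sends $\mathcal X$ onto the eigenspace of $-\tau$, and $\|S_x\|^2=\rho\|x\|^2$ on $\mathcal X$ for a constant $\rho\in[1-1/k,1]$.
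\end{enumerate}
\end{lemma}

\begin{proof}
Let $N$ be the block--point incidence matrix. Then $N^TN=(r-1)I+J$, and $A'=NN^T-kI$ records which distinct blocks meet. So $A'$ has eigenvalue $k(r-1)$ on $\one$, eigenvalue $r-k-1$ on $N\one^\perp$, and eigenvalue $-k$ on the remaining space. Its complement $G_1$ is therefore strongly regular, with $d=vr/k-1-k(r-1)$, with $\tau=r-k$, and with third eigenvalue $k-1$. Both (a) and (b) follow, with $\rho=1-1/r$.

Two vertices of $G_2$ are in one of six symmetric relations: equal, opposite, orthogonal on the same block, with dot product $1$, with dot product $-1$, or on disjoint blocks. Each relation preserves the spaces of functions that are even and odd under $\chi\mapsto-\chi$. Identify both spaces with the functions on the vertices $(B,\chi)$ with $\chi(0)=1$, and let $W$ be the matrix having these vertices as rows. Orthogonality of characters gives $W^TW=rkI$. Hence $\Sigma=WW^T-kI$ has eigenvalue $k(r-1)$ on the column space of $W$ and $-k$ on its orthogonal complement. On the even and odd functions, the six relations act as the pairs
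\begin{gather*}
(I,I),\qquad(I,-I),\qquad(2(I\otimes J_k-I),0),\\
(A'\otimes J_k,\Sigma),\qquad(A'\otimes J_k,-\Sigma),\qquad(2(J-I-A')\otimes J_k,0).
\end{gather*}
They are linearly independent and lie in the six-dimensional algebra
\[
\operatorname{span}\{I,\ I\otimes J_k,\ A'\otimes J_k,\ J\otimes J_k\}\oplus\operatorname{span}\{I,\Sigma\}.
\]
So they span it and form a scheme, whose multiplication is determined by $k$ and $v$. The graph $G_2$ is the fifth relation. On even functions it has the simple eigenvalue $d=k^2(r-1)$ and the eigenvalues $k(r-k-1)$, $0$ and $-k^2$. On odd functions its eigenvalues are $k$ and $-k(r-1)$. Since $r-1\ge k^2$, we get $\tau=k(r-1)$, and (a) and (b) hold with $\rho=1$.
\end{proof}

Write $z_-$ for the projection of $z$ onto the eigenspace of $-\tau$. By (a), every $z$ with $\|z\|\le1$ satisfies
\begin{equation}\label{eq:R}
R(z)\le\|z_-\|^2+1/k\qquad\text{and}\qquad R(z)\le1-k\bar z^2.
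\end{equation}
A cut that nearly attains the spectral bound is thus close to a block sum $S_x$. We now build Steiner systems in which it is hard to tell whether any $S_x$ is close to a sign vector.

\section{Encoding linear equations in Steiner systems}\label{sec:construction}

\subsection{Tables}

A \emph{literal} is a variable with a sign. An \emph{assignment} $y$ gives real values to the variables, and extends to literals by $y(-\ell)=-y(\ell)$. Let $k=4^m$, and identify the additive group of $\F_k$ with $\F_2^m\times\F_2^m$. A \emph{table} of order $k$ is a list of literals $(\ell_j)_{j\in\F_k}$ in which the variable of $\ell_j$ depends only on the first half of $j$. Put
\[
\|y\|^2:=\E_j y(\ell_j)^2\qquad\text{and}\qquad F_y(\chi):=k^{-1/2}\sum_{j}\chi(j)y(\ell_j).
\]
For a uniformly random signed character $\chi$, the random variable $F_y$ is symmetric and has variance $\|y\|^2$. We call $y$ \emph{$\delta$-flat} if it takes values in $\{\pm1\}$ and $|F_y|=1$ with probability at least $1-\delta$. We call $y$ \emph{$\delta$-diffuse} if
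\[
\E\cos(\theta F_y)\ge e^{-\theta^2\|y\|^2/2}-\delta\qquad\text{for all }|\theta|\le1/\delta.
\]
Since $\cos t\ge 1-|t|$, every assignment with $\|y\|\le\delta^2$ is $\delta$-diffuse.

The only hardness result that we use is H\aa stad's theorem \cite{Hastad}. It concerns lists of equations $v_1v_2v_3=b$, each in three distinct $\{\pm1\}$-valued variables, with $b=\pm1$. For every $\eta>0$, it is NP-hard to distinguish lists in which a fraction $1-\eta$ of the equations can be satisfied from lists in which at most a fraction $1/2+\eta$ can be satisfied. We combine it with direct sums of constraints in the style of Chan \cite{Chan}, the random-sign test of \cite{BRS}, and the Maiorana--McFarland construction of bent functions \cite{McFarland}.

\begin{lemma}\label{lem:tables}
For every $\delta>0$ and every $k_0$, it is NP-hard to distinguish, among tables of order at least $k_0$, those that have a $\delta$-flat assignment from those in which every assignment with $\|y\|\le1$ is $\delta$-diffuse.
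\end{lemma}

\begin{proof}
Choose an integer $L$ and then $\eta>0$ so that $2L\eta\le\delta$ and $2\gamma^{1/8}\le\delta^4$, where $\gamma=(5/8)^L+11\eta$. Take an instance of H\aa stad's problem, and list each equation with its variables in all six orders. Averaging over the list defines a symmetric trilinear form
\[
\Lambda(f_1,f_2,f_3)=\E\, b\,f_1(v_1)f_2(v_2)f_3(v_3).
\]
In the negative case, $\Lambda(f,f,f)\le2\eta$ for all sign vectors $f$. This polynomial is odd and multilinear, so $|\Lambda(f,f,f)|\le2\eta$ whenever $|f|\le1$. For independent uniform signs $\epsilon_l$ and $f=\sum_l\epsilon_lf_l$, we have $6\Lambda(f_1,f_2,f_3)=\E\epsilon_1\epsilon_2\epsilon_3\Lambda(f,f,f)$. Hence $|\Lambda(f_1,f_2,f_3)|\le9\eta$ when all $|f_l|\le1$.

Repeat the list cyclically until its length is a power of two that exceeds both $k_0$ and $1/\eta$ times the old length. This moves the distribution of a random equation by at most $\eta$ in total variation. In the positive case a fraction $1-2\eta$ of the new list is satisfiable, and in the negative case
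\begin{equation}\label{eq:trilinear}
|\Lambda(f_1,f_2,f_3)|\le11\eta\qquad\text{whenever all }|f_l|\le1.
\end{equation}

\emph{The table.} Introduce a new variable $o$. To an equation $e$ attach the four literals $bv_1,v_2,v_3,o$, indexed in a fixed way as $(\ell_{e,t})_{t\in\F_2^2}$. Let $\Gamma=(\F_2^2)^L$. For an $L$-tuple $\mathbf e$ of equations and $t\in\Gamma$, let $\ell_{\mathbf e,t}$ be the literal whose variable is the tuple of the variables of $\ell_{e_1,t_1},\dots,\ell_{e_L,t_L}$, and whose sign is the product of their signs. The number of pairs $c=(\mathbf e,g)$ with $g\in\{\pm1\}^\Gamma$ is a power of two, so we may identify them with the elements of a binary vector space $C$. The table is indexed by $(C\times\Gamma)^2$ and given by
\[
\ell_{(c,t,c',s)}=(-1)^{c\cdot c'+t\cdot s}\,g(s)\,\ell_{\mathbf e,t},\qquad\text{where }c=(\mathbf e,g).
\]
It has polynomial size. For an assignment $y$, put $Y(t)=y(\ell_{\mathbf e,t})$ and $\widehat Y(s)=\E_tY(t)(-1)^{t\cdot s}$, so that $\|y\|^2=\E_{\mathbf e}\|Y\|^2$.

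Consider a signed character with frequencies $(a_1,a_2,a_3,a_4)$. In the sum defining $F_y$, summation over $c'$ leaves only $c=a_3$. Summation over $t$ then gives $F_y=\pm\sum_s(-1)^{a_4\cdot s}g(s)\widehat Y(s+a_2)$, where $(\mathbf e,g)=a_3$. Hence $F_y$ has the same distribution as
\begin{equation}\label{eq:law}
\sum_{s\in\Gamma}g(s)\widehat Y(s),\qquad\text{with $\mathbf e$ and $g$ independent and uniform.}
\end{equation}

\emph{The positive case.} Extend a good assignment by $o=1$, and give each tuple of variables the product of its values. A sign function on $\F_2^2$ whose values have product $1$ is a signed character. So if all equations of $\mathbf e$ hold, then $Y$ is a signed character of $\Gamma$ and \eqref{eq:law} equals $\pm1$. This has probability at least $1-2L\eta\ge1-\delta$.

\emph{The negative case.} Suppose first that $|y|\le1$. We have
\[
\sum_s\widehat Y(s)^4=\E_{t,h,h'}Y(t)Y(t+h)Y(t+h')Y(t+h+h').
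\]
With probability $1-(5/8)^L$, the vectors $h_l,h'_l\in\F_2^2$ are linearly independent for some $l$. The four arguments then have distinct $l$-th coordinates. Once all equations other than $e_l$ are fixed, the product has the form $b\,f_1(v_1)f_2(v_2)f_3(v_3)$ with $|f_1|,|f_2|,|f_3|\le1$. So \eqref{eq:trilinear} gives $\E_{\mathbf e}\sum_s\widehat Y(s)^4\le\gamma$.

Now let $\|y\|\le1$, and put $\Delta=\max_s|\widehat Y(s)|$. Split $y$ into the part where $|y|\le M$ and the rest. The first part contributes at most $M\gamma^{1/4}$ to $\E\Delta$. The second contributes at most its mean absolute value, which is at most $1/M$. Taking $M=\gamma^{-1/8}$ gives $\E\Delta\le\delta^4$. Since $|\cos t-e^{-t^2/2}|\le t^4/8$,
\[
\Big|\prod_s\cos(\theta\widehat Y(s))-e^{-\theta^2\|Y\|^2/2}\Big|\le\min\big\{2,\ \theta^4\Delta^2\|Y\|^2/8\big\}\le|\theta|\sqrt{\Delta\|Y\|}.
\]
Average over $\mathbf e$, and use \eqref{eq:law} with the inequalities of Cauchy--Schwarz and Jensen. This yields $\E\cos(\theta F_y)\ge e^{-\theta^2\|y\|^2/2}-|\theta|\delta^2$, so $y$ is $\delta$-diffuse.
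\end{proof}

\subsection{Pseudorandom Steiner systems}

A table already defines a coloured Steiner system: colour the point $(j,\alpha)$ of the affine plane $\F_k^2$ with the literal $\psi(\alpha)\ell_j$. The sums of an assignment $y$ along the nonvertical lines are then the numbers $\sqrt k\,F_y(\chi_{a,b})$. However, the plane has many other weightings whose line sums have almost constant absolute value. The next lemma removes them. It keeps the colour patterns of the lines, and makes the points of a block look independent apart from their colours.

\begin{lemma}\label{lem:design}
Fix an integer $T\ge2$. Given a table of sufficiently large order $k$, one can construct in polynomial time a Steiner system $S(2,k,v)$ with enumerated blocks, a colouring of its points by literals, and disjoint families of blocks $\mathcal B_{a,b}$ $(a,b\in\F_k)$ of equal size. The order $v\ge k^4$ depends only on $k$ and $T$, and the following hold.
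\begin{enumerate}[(i)]
\item The set $P_c$ of points of colour $c$ has density $n_c/k$, where $2n_c$ is the number of indices $j$ with $\ell_j=\pm c$.
\item The families contain at least a fraction $1-1/k$ of the blocks. In each block of $\mathcal B_{a,b}$, the point $p_j$ has colour $c_j=\chi_{a,b}(j)\ell_j$.
\item For all $a,b$, all $I\subseteq\F_k$ with $|I|\le T$, and all functions $f_j:P\to[-1,1]$,
\[
\Big|\E_{B\in\mathcal B_{a,b}}\prod_{j\in I}f_j(p_j)-\prod_{j\in I}\E_{p\in P_{c_j}}f_j(p)\Big|\le k^{-2T}.
\]
\end{enumerate}
\end{lemma}

We use the standard operation of breaking up the blocks of a large design into copies of a smaller one \cite{Wilson}. The copies are scrambled by Feistel-type permutations \cite{LR}, which are selected by a product function as in Babai, Nisan and Szegedy \cite{BNS}.

\begin{proof}
\emph{The small design.} Let $q=k^{6T}$ and $\Omega=\F_k^2\times\F_q$, and give $(j,\alpha,\beta)\in\Omega$ the colour $\psi(\alpha)\ell_j$. The colour class $\Omega_c$ has density $n_c/k$ and at least $q$ elements. The affine $\F_k$-lines of $\Omega$ form a Steiner system. The $q^2$ lines
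\[
\big((j,\ aj+b,\ a'j+b')\big)_{j\in\F_k},\qquad a',b'\in\F_q,
\]
are said to have \emph{type} $(a,b)$. Their $j$-th point has colour $c_j$.

\emph{The permutations.} Let $\zeta$ be a permutation of $\F_k^2$ whose cycles are its colour classes, and fix a bijection $\nu:\F_q\to\{0,\dots,q-1\}$. A \emph{seed} is a pair $s=(h,h')$ of polynomials over $\F_q$ of degree less than $T$. It defines a colour-preserving permutation of $\Omega$ by
\[
\pi_s(j,\alpha,\beta)=\big(\zeta^{\nu(h'(\beta'))}(j,\alpha),\ \beta'\big),\qquad\text{where }\beta'=\beta+h(j).
\]
Apply a uniformly random seed to $T$ points with distinct first coordinates. Their values $\beta'$ are independent and uniform, and hence distinct with probability at least $1-T^2/q$. Given distinct values $\beta'$, the exponents of $\zeta$ are independent and uniform, and each cycle of $\zeta$ has length at most $k^2$. So the $T$ images are within total variation distance
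\begin{equation}\label{eq:tv}
(T^2+Tk^2)/q
\end{equation}
of independent uniform points of their colour classes.

\emph{The large design.} Identify $\Omega$ with the field $\F_K$, where $K=k^2q$, by any bijection. Put
\[
Q=K^{3T2^T},\qquad U=\F_Q^T,\qquad P=\Omega\times U,
\]
and let $(\kappa,u)\in P$ have the colour of $\kappa$. This gives (i). Fix an $\F_2$-linear map $\lambda$ from $\F_Q$ onto the space of $q^{2T}$ seeds, and let $s(w)=\lambda(w_1w_2\cdots w_T)$ for $w\in U$. For each $(u,w)\in U^2$, take as blocks the images of all lines of $\Omega$ under the injection
\[
\omega\longmapsto(\kappa,\ u+\kappa w),\qquad\text{where }\kappa=\pi_{s(w)}(\omega).
\]
Take also the affine $\F_k$-lines of each fibre $\{\kappa\}\times U$. Two points in different fibres lie in exactly one set $\{(\kappa,u+\kappa w):\kappa\in\F_K\}$, so this is a Steiner system. Its order $v=K|U|$ is polynomial in $k$.

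Let $\mathcal B_{a,b}$ consist of the images of the lines of type $(a,b)$, with the inherited enumeration, and enumerate the other blocks arbitrarily. The families contain $k^2q^2|U|^2=v^2/k^2$ blocks, out of fewer than $v^2/(k(k-1))$. This gives (ii).

\emph{Proof of (iii).} We may assume that $|I|=T$, and we number its elements $1,\dots,T$. It suffices to consider the images of one line of type $(a,b)$. Let $\omega_1,\dots,\omega_T$ be its points indexed by $I$, and put
\[
\Phi_s(u,w)=\prod_{l=1}^Tf_l(\kappa_l,\ u+\kappa_lw),\qquad\text{where }\kappa_l=\pi_s(\omega_l).
\]
We have to estimate $\E_{u,w}\Phi_{s(w)}(u,w)$. We claim that, for each fixed seed $s$ and each nonzero $\mu\in\F_Q$,
\begin{equation}\label{eq:bns}
\big|\E_{u,w}\psi(\mu w_1\cdots w_T)\Phi_s(u,w)\big|\le(T/Q)^{2^{-T}}.
\end{equation}
Replace $w$ by $w+g$ and $u$ by $u+(\kappa_1g_1,\dots,\kappa_Tg_T)$, with $g\in U$ uniform. This does not change the average. In characteristic two, the $l$-th factor of $\Phi_s$ is then independent of $g_l$. Fix $u$ and $w$, and apply the Cauchy--Schwarz inequality once for each $l$, duplicating $g_l$ and eliminating the $l$-th factor. The $2^T$-th power of the average over $g$ is thereby at most
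\[
\E_{g,g'}\psi\Big(\mu\prod_{l=1}^T(g_l+g'_l)\Big)=\Pr\Big[\prod_{l<T}(g_l+g_l')=0\Big]\le T/Q,
\]
which proves \eqref{eq:bns}.

Expand the indicator of the event $s(w)=s$ in characters of the space of seeds. Since $\lambda$ is onto, each nontrivial character leads to an average of the form \eqref{eq:bns}. Summing over $s$, we obtain
\[
\big|\E_{u,w}\Phi_{s(w)}(u,w)-\E_s\E_{u,w}\Phi_s(u,w)\big|\le q^{2T}(T/Q)^{2^{-T}}\le Tq^{-T}.
\]
Next, up to twice the quantity \eqref{eq:tv}, the average $\E_s\Phi_s(u,w)$ equals $\prod_lm_l(u,w)$, where
\[
m_l(u,w)=\E_{\kappa\in\Omega_{c_l}}f_l(\kappa,u+\kappa w).
\]
For uniform $(u,w)$, the vectors $u+\kappa w$ are uniform and pairwise independent. So $m_l$ has mean $\E_{P_{c_l}}f_l$ and variance at most $1/q$, and replacing every $m_l$ by its mean costs at most $T/\sqrt q$. The total error is $O_T(k^{-3T})$, which is below $k^{-2T}$ for large $k$.
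\end{proof}

\subsection{The distribution of block sums}

Property (iii) controls only boundedly many points of a block. This is enough to control their sum, by a truncation and moment argument of the kind familiar from work on bounded independence (compare \cite{DGJSV}).

\begin{lemma}\label{lem:moments}
For every $\delta>0$ there is an integer $T\ge2$ such that the following holds for all large $k$. Let $X_1,\dots,X_k$ be independent centred random variables with $\sum_j\E X_j^2\le2$. Let $X'_1,\dots,X'_k$ satisfy
\[
\Big|\E\prod_{j\in I}f_j(X'_j)-\prod_{j\in I}\E f_j(X_j)\Big|\le k^{-2T}
\]
whenever $|I|\le T$ and all $|f_j|\le1$. Then the characteristic functions of $\sum_j X_j$ and $\sum_j X'_j$ differ by at most $\delta$ on $[-1/\delta,1/\delta]$.
\end{lemma}

\begin{proof}
Choose $M\ge1$ with $8/M^2\le\delta/3$. Let $H$ and $H'$ be the two sums after all terms of absolute value greater than $M$ are deleted. Each sum changes with probability at most $2/M^2+k^{1-2T}$, so passing to $H$ and $H'$ costs at most $\delta/3+o(1)$.

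The truncation of $X_j$ has mean at most $\E X_j^2/M$ in absolute value. From $e^t\le1+t+t^2e^{|t|}$ and independence, we get
\[
\E\cosh(2H/\delta)\le C:=\exp\big(4/(\delta M)+8\delta^{-2}e^{2M/\delta}\big).
\]
Choose an even $T\ge 2$ with $C2^{-T}\le\delta/6$. Then $\E(\theta H)^T/T!\le\delta/6$ for $|\theta|\le1/\delta$. Expanding powers shows that the moments of $H$ and $H'$ of order at most $T$ differ by at most $(kM)^Tk^{-2T}=o(1)$. Taylor's formula with remainder of order $T$ now gives $|\E e^{\ii\theta H}-\E e^{\ii\theta H'}|\le\delta/3+o(1)$.
\end{proof}

From now on we fix $0<\delta\le10^{-3}$ and take $T$ from Lemma \ref{lem:moments}. The graphs $G_1$ and $G_2$ are those of the Steiner system that Lemma \ref{lem:design} builds from a table of order $k$, where $k$ is large in terms of $\delta$. The terms $o(1)$ tend to zero as $k\to\infty$, at a rate depending only on $\delta$.

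Every $x\in\mathbb{R}^P$ has a unique decomposition
\begin{equation}\label{eq:decomp}
x(p)=y_x(c)+y'(c)+\xi(p)\qquad(p\in P_c),
\end{equation}
in which $y_x(-c)=-y_x(c)$, $y'(-c)=y'(c)$, and $\xi$ has mean zero on each $P_c$. The three parts are orthogonal. Thus $y_x$ is an assignment, and $\|y_x\|^2+\|\xi\|^2\le\|x\|^2$ by (i).

\begin{lemma}\label{lem:sums}
Let $x\in\mathcal X$ have norm one, and suppose that $y_x$ is $\delta$-diffuse. Then, for $|\theta|\le1/\delta$ and a uniformly random vertex,
\begin{align*}
\big|\E e^{\ii\theta S_x}\big|&\ge e^{-\theta^2/2}-3\delta\qquad\text{in }G_1,\\
\E\cos(\theta S_x)&\ge e^{-\theta^2/2}-3\delta\qquad\text{in }G_2.
\end{align*}
\end{lemma}

\begin{proof}
By (ii), at a cost of $o(1)$ we may choose the vertex $(B,\chi)$ by taking $a,b$ uniform, $B$ uniform in $\mathcal B_{a,b}$, and $\chi$ independently. Here $\chi\equiv1$ for $G_1$, and $\chi$ is uniform for $G_2$. We treat the three parts of \eqref{eq:decomp} in turn, writing $y=y_x$.

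The first part contributes $F_y(\chi\chi_{a,b})$ to $S_x$, and $\chi\chi_{a,b}$ is a uniform signed character.

The second part contributes $k^{-1/2}\sum_j\chi(j)y'(\ell_j)$. For $G_1$ this is $\sqrt k\,\bar x=0$. For $G_2$ it vanishes unless $\chi$ is independent of the second half of $j$, which has probability $k^{-1/2}$. So this part can be discarded at a cost of $o(1)$.

For the third part, condition on $a$, $b$ and $\chi$, which fixes the first contribution. Say that $j$ has \emph{kind} $(c,\epsilon)$ if $\chi_{a,b}(j)\ell_j=c$ and $\chi(j)=\epsilon$, and let $N_{c,\epsilon}$ count these indices. Let $\mathcal D_{c,\epsilon}$ be the distribution of $\epsilon k^{-1/2}\xi(p)$ for uniform $p\in P_c$. It is centred, and its variance $s_c^2$ satisfies $\sum_cn_cs_c^2=\|\xi\|^2$. At most $2n_c$ indices have colour $c$, so $\sum N_{c,\epsilon}s_c^2\le2$. By (iii) and Lemma \ref{lem:moments}, at a cost of $\delta$ we may replace the third contribution by a sum $Z'$ of independent terms, of which $N_{c,\epsilon}$ have distribution $\mathcal D_{c,\epsilon}$.

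We now remove the conditioning. Each $N_{c,\epsilon}$ is a sum of pairwise independent indicators, so its variance is at most its mean $\mu_{c,\epsilon}$. For $G_1$, only $\epsilon=1$ occurs and $\mu_{c,1}=n_c$. For $G_2$, we have $\mu_{c,1}=\mu_{c,-1}=n_c/2$. Every variable of a table occurs at least $\sqrt k$ times, so these means are at least $\sqrt k/4$. Let $N'_{c,\epsilon}$ be Poisson variables with means $\mu_{c,\epsilon}$, independent of each other and of everything else. Then
\[
\E|N_{c,\epsilon}-N'_{c,\epsilon}|\le\sqrt{2\mu_{c,\epsilon}}\le3k^{-1/4}\mu_{c,\epsilon}.
\]
Take an infinite sequence of independent samples from each $\mathcal D_{c,\epsilon}$. Form $Z'$ from the first $N_{c,\epsilon}$ samples of each sequence, and form $Z$ from the first $N'_{c,\epsilon}$. Then
\[
\E(Z-Z')^2=\sum_{c,\epsilon}\E|N_{c,\epsilon}-N'_{c,\epsilon}|\,s_c^2\le3k^{-1/4}\|\xi\|^2=o(1),
\]
and $Z$ is independent of $(a,b,\chi)$. Since $F_y$ is symmetric, it follows that
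\begin{equation}\label{eq:factor}
\big|\E e^{\ii\theta S_x}-\E\cos(\theta F_y)\cdot\E e^{\ii\theta Z}\big|\le\delta+o(1).
\end{equation}

The variable $Z$ is compound Poisson, so
\[
\big|\E e^{\ii\theta Z}\big|=\exp\Big(-\sum_{c,\epsilon}\mu_{c,\epsilon}\E_{X\sim\mathcal D_{c,\epsilon}}(1-\cos\theta X)\Big)\ge e^{-\theta^2\|\xi\|^2/2}.
\]
For $G_2$, the equalities $\mu_{c,1}=\mu_{c,-1}$ also make $\E e^{\ii\theta Z}$ real and positive. Both claims now follow from \eqref{eq:factor}, because $y$ is $\delta$-diffuse and $\|y\|^2+\|\xi\|^2\le1$.
\end{proof}

\section{MAXCUT and FCC}

\subsection{Hardness of approximation}\label{sec:hardness}

It remains to translate the two cases of Lemma \ref{lem:tables} into statements about cuts.

\begin{lemma}\label{lem:complete}
If the table has a $\delta$-flat assignment, then $\sigma(G_1)$ and $\sigma(G_2)$ are at least $1-10\sqrt\delta$.
\end{lemma}

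\begin{proof}
Let $y$ be $\delta$-flat, and put $x(p)=y(c)$ for $p\in P_c$. Then $\bar x=0$ and $\|x\|=1$. For $B\in\mathcal B_{a,b}$ we have $S_x(B,\chi)=F_y(\chi\chi_{a,b})$, so $|S_x|=1$ on at least a fraction $1-2\delta$ of the vertices. Let $z$ equal $S_x$ on these vertices and $0$ elsewhere. Then $\|S_x-z\|^2=\|S_x\|^2-\|z\|^2\le2\delta$. As $S_x$ has mean zero, $|\bar z|\le\sqrt{2\delta}$.

The vector $z'=(z-\bar z\one)/(1+|\bar z|)$ lies in $[-1,1]^V\cap\one^\perp$ and satisfies $\|z'-S_x\|\le3\sqrt{2\delta}$. By Lemma \ref{lem:graphs}(a), the matrix $A/\tau$ has norm one on $\one^\perp$. Hence
\[
R(z')\ge R(S_x)-6\sqrt{2\delta}=\rho-6\sqrt{2\delta}\ge1-10\sqrt\delta,
\]
and \eqref{eq:sigma} applies.
\end{proof}

If a sign vector $z$ has $R(z)\ge1/2$, then $z_-\ne0$ by \eqref{eq:R}. We write $x(z)$ for the unit vector $x\in\mathcal X$ for which $S_x$ is a positive multiple of $z_-$.

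\begin{lemma}\label{lem:sound}
Let $z$ be a sign vector with $R(z)\ge1/2$, and suppose that $y_{x(z)}$ is $\delta$-diffuse. Then $R(z)\le0.848$ in the case of $G_1$, and $R(z)\le2/\pi+7\sqrt\delta$ in the case of $G_2$.
\end{lemma}

\begin{proof}
Put $S=S_{x(z)}$ and $a=\langle z,S\rangle=\sqrt\rho\,\|z_-\|\le1$. By \eqref{eq:R}, we have $R(z)\le a^2+2/k$ and $|\bar z|\le k^{-1/2}$.

Consider $G_2$ first. We have
\[
a\le\E|S|=\frac2\pi\int_0^\infty\frac{1-\E\cos(\theta S)}{\theta^2}\,d\theta.
\]
With $e^{-\theta^2/2}$ in place of $\E\cos(\theta S)$, the right-hand side is the mean absolute value of a standard Gaussian, namely $\sqrt{2/\pi}$. Bound the integrand by $1/2$ on $[0,\sqrt\delta]$, by Lemma \ref{lem:sums} on $[\sqrt\delta,1/\delta]$, and by $2/\theta^2$ beyond that. This gives
\[
a\le\sqrt{2/\pi}+\tfrac2\pi\big(\tfrac12\sqrt\delta+3\sqrt\delta+2\delta\big)\le\sqrt{2/\pi}+3\sqrt\delta.
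\]
So $a^2\le2/\pi+6\sqrt\delta$, and the claim follows.

For $G_1$, suppose that $R(z)>0.848$, so that $a^2\ge0.847$. The function $D=S-az$ satisfies $\E zD=0$ and $\E D^2\le1-a^2$. Take $\theta=\pi/(2a)$. Then $\theta^2/2\le1.457$ and $e^{\ii\theta S}=\ii z\,e^{\ii\theta D}$. From $|e^{\ii t}-1-\ii t|\le t^2/2$ we get
\[
\big|\E e^{\ii\theta S}\big|\le|\bar z|+\frac{\theta^2}{2}(1-a^2)=|\bar z|+\frac{\theta^2}2-\frac{\pi^2}8\le0.224+k^{-1/2}.
\]
Lemma \ref{lem:sums} bounds the same quantity below by $e^{-1.457}-3\delta>0.229$, a contradiction for large $k$.
\end{proof}

We arrive at the main result.

\begin{theorem}\label{thm:main}
For every sufficiently small $\eps>0$, the following problems are NP-hard under deterministic polynomial-time reductions.
\begin{enumerate}[(a)]
\item Given a strongly regular graph $G$, distinguish $\sigma(G)\ge1-\eps$ from $\sigma(G)\le0.848$.
\item Given an association scheme with five classes and a graph $G$ that belongs to it, distinguish $\sigma(G)\ge1-\eps$ from $\sigma(G)\le2/\pi+\eps$.
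\end{enumerate}
\end{theorem}

\begin{proof}
Choose $\delta\le10^{-3}$ with $10\sqrt\delta\le\eps$, then $T$, and then $k_0$ so large that the preceding lemmas hold for $k\ge k_0$. Given a table as in Lemma \ref{lem:tables}, build the Steiner system of Lemma \ref{lem:design}. Output $G_1$ for (a), and $G_2$ with its scheme for (b). This takes polynomial time, and the outputs have the required form by Lemma \ref{lem:graphs}. In the positive case, Lemma \ref{lem:complete} gives $\sigma\ge1-\eps$. In the negative case, Lemma \ref{lem:sound} applies to every sign vector with $R(z)\ge1/2$, and \eqref{eq:sigma} gives the upper bounds.
\end{proof}

In our graphs $\tau$ is a known integer, so an approximation of the surplus is an approximation of $\sigma$. Together with \eqref{eq:chain}, this yields:

\begin{corl}
For strongly regular graphs, and hence for distance-regular graphs, \textsc{maxcut} is NP-hard, and so is approximating the surplus within a factor of $0.85$. For graphs in association schemes, $n\tau/(2\pi)$ approximates the surplus within a factor of $2/\pi$, and achieving any larger constant factor is NP-hard.\hfill\qedsymbol
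\end{corl}

The reduction also covers the quadratic program through which \textsc{max 2-sat} is studied in \cite{AC}. For a graph $G$ and its complement $\overline G$, this program is
\[
\mathrm{qp}(G,\overline G)=\binom n2+\max_{z\in\{\pm1\}^V}\Big(-\frac12z^T(2A+I-J)z\Big).
\]
For $G=G_1$, the matrix $2A+I-J$ has zero diagonal and the same eigenspaces as $A$, with eigenvalues $2d+1-n$, $-(2\tau-1)$ and $2k-1$. It therefore has properties (a) and (b) of Lemma \ref{lem:graphs}, with $2d+1-n$ and $2\tau-1$ in place of $d$ and $\tau$. Lemmas \ref{lem:complete} and \ref{lem:sound} use nothing else about $A$.

\begin{corl}
For strongly regular graphs $G$, it is NP-hard to approximate $\mathrm{qp}(G,\overline G)-\binom n2$ within a factor of $0.85$.\hfill\qedsymbol
\end{corl}

\subsection{The gap between MAXCUT and FCC}\label{sec:fcc}

We return to the equality cases of \eqref{eq:product}. A table with a single variable plants essentially one large cut. A fractional cut cover has to treat all edges well, and we show that this prevents it from using the planted cut.

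\begin{theorem}\label{thm:gap}
For every $\eps>0$, there are infinitely many pairs of graphs $G,G'$, which are corresponding classes of five-class association schemes with the same intersection numbers, such that
\[
\sigma(G)\le2/\pi+\eps,\qquad\varphi(G')\le2/\pi+\eps,\qquad\sigma(G')\ge1-\eps.
\]
The same holds for pairs of strongly regular graphs with equal parameters, with $0.85$ in place of $2/\pi+\eps$.
\end{theorem}

\begin{proof}
Choose $\delta$ as in Theorem \ref{thm:main}. The two equations $v_1v_2v_3=1$ and $v_1v_2v_3=-1$ form a negative instance. From it, the proof of Lemma \ref{lem:tables} produces tables of arbitrarily large order $k$. Let $G$ be the graph $G_2$, respectively $G_1$, of such a table. Lemma \ref{lem:sound} bounds $\sigma(G)$.

Let $G'$ be the corresponding graph of the table $\ell_{(j',j'')}=(-1)^{j'\cdot j''}o$, which has the same order $k$ and one variable $o$. The intersection numbers agree, since $k$ and $v$ do. The assignment $y(o)=1$ has $|F_y|=1$ identically, so $\sigma(G')\ge1-\eps$ by Lemma \ref{lem:complete}. Let $x^*$ and $z^*$ be the vectors called $x$ and $z$ in the proof of that lemma. By (ii), they satisfy $\|S_{x^*}-z^*\|\le k^{-1/2}$.

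Now let $z$ be a random sign vector that satisfies \eqref{eq:phi} for $G'$. The weights $1+z^*_uz^*_w$ are nonnegative, so
\[
\sum_{uw\in E}(1+z^*_uz^*_w)\,\E z_uz_w\le0.
\]
In terms of the entrywise product $z\circ z^*$, this says that $\E R(z)+\E R(z\circ z^*)\ge0$. By \eqref{eq:R}, we have $R(z)\le1$ and $R(z\circ z^*)\le1-k\langle z,z^*\rangle^2$. Hence $\E\langle z,z^*\rangle^2\le2/k$, and so $|\langle z,S_{x^*}\rangle|\le\delta^2/2$ with probability $1-o(1)$.

Suppose that this event occurs and that $R(z)\ge1/2$. The map $x\mapsto S_x$ preserves angles on $\mathcal X$, and $\|z_-\|^2\ge1/2-1/k$. Therefore
\[
\|y_{x(z)}\|=|\langle x(z),x^*\rangle|=\frac{|\langle z,S_{x^*}\rangle|}{\|z_-\|\,\|S_{x^*}\|}\le\delta^2.
\]
So $y_{x(z)}$ is $\delta$-diffuse and Lemma \ref{lem:sound} applies. It follows that $\varphi(G')\le\E R(z)$ is at most $2/\pi+7\sqrt\delta+o(1)$, respectively $0.848+o(1)$.
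\end{proof}

\begin{corl}
Infinitely many strongly regular graphs satisfy $\mc(G)\fcc(G)>|E|$. Over all graphs in association schemes, the infimum of $\sigma$ and the infimum of $\varphi$ both equal $2/\pi$, and the supremum of $\sigma/\varphi$ equals $\pi/2$.\hfill\qedsymbol
\end{corl}

The unit vectors used to prove \eqref{eq:chain} form a strict vector colouring, so they give $\vartheta(\overline G)\le1+d/\tau$. The graphs $G$ in five-class schemes from Theorem \ref{thm:gap} therefore have surplus at most $(1/\pi+\eps)|E|/(\vartheta(\overline G)-1)$. Hence the constant in the bound $\mc(G)-|E|/2\ge|E|/(\pi(\vartheta(\overline G)-1))$ of \cite{BJS} is sharp, which is the case left open in \cite{Juliano}.

\section{Conclusion}

For graphs in association schemes, the smallest eigenvalue locates the surplus within a factor of $2/\pi$. We have shown that the full set of intersection numbers gives no better constant, and that neither does any polynomial-time algorithm unless $\mathrm P=\mathrm{NP}$. The semidefinite identity of \cite{AC} does not carry over to $\mc$ and $\fcc$, even in diameter two.

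Three questions remain. First, we do not claim that $0.85$ is the threshold for strongly regular graphs, and the graphs $G_1$ cannot reach $2/\pi$. To see why, select each point independently with probability $1-2^{-1/k}$, and let $z_B=\pm1$ record whether $B$ contains a selected point. Then $\E zz^T=I+(2^{1/k}-1)A'$, so $\E\|z_-\|^2\to\ln2$ and $\E\bar z^2\to0$ as $k\to\infty$. Recentring as in Lemma \ref{lem:complete} gives $\sigma(G_1)\ge\ln2-o(1)$, and $\ln2>2/\pi$. It would be interesting to know whether $\ln2$ is the threshold for these graphs.

Second, our reduction does not show that $\fcc$ is hard to compute in association schemes. The proof of Theorem \ref{thm:gap} suggests that this would require a much larger family of planted cuts.

Finally, our graphs have $\tau/d\to0$, so they say nothing about constant-factor approximation of $\mc$ itself. We do not know whether the ratio between $\mc(G)$ and its spectral bound can approach $\alpha_{\mathrm{GW}}$ for graphs in association schemes.

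\end{document}
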